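# A Single-Path Geometric Inverse Source Problem for the Heat Equation with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a heat equation with a drift source on one unknown interior set and an additive Brownian source on another, in a bounded $C^2$ domain with connected boundary. The data are one sample path of the flux on a boundary patch over an arbitrarily short time interval. The Brownian motion is not observed. For a known bounded time-independent potential, we prove that this path almost surely determines the outer shape of any measurable diffusion support, even when the initial state and the drift support are unknown. For zero potential and a nonempty Lipschitz diffusion support, we obtain a classification. The path determines the support among all measurable sets if and only if the support is not a union of translates of one rotation-invariant set with disjoint closed circumscribed balls. When the diffusion support is determined and the initial state is known, the drift support is determined up to adding or removing the diffusion support. The proofs rest on a convolution property of Brownian paths and on a rigidity theorem for radial quotients of Fourier transforms.

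## 1. Introduction

The data of a stochastic inverse problem are random variables, but an experiment returns only one sample of them, and it does not report the noise that produced the sample. Li, Lü, Qian and Wang [18] recently proved that the boundary flux of a stochastic parabolic equation, known as a random variable, determines the supports of a drift source and a diffusion source. We ask which shapes can be recovered from one sample.

Fix $T>0$ and a bounded $C^2$ domain $G\subset\mathbb R^n$, $n\ge2$, with connected boundary. Let $\Gamma\subset\partial G$ be nonempty and relatively open, let $c\in L^\infty(G)$ be real and known, and let $W$ be a standard real Brownian motion. Consider

$$
\begin{cases}
du=(\Delta u+cu+\chi_{D_0})\,dt+\chi_{D_1}\,dW(t)&\text{in }(0,T)\times G,\\
u=0&\text{on }(0,T)\times\partial G,\\
u(0)=u_0&\text{in }G.
\end{cases}\tag{1.1}
$$

Here $u_0\in L^2(G)$, and $D_0,D_1\subset\subset G$ are measurable sets, identified up to null sets. We call $\mathfrak c=(u_0,D_0,D_1)$ a *configuration*.

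**Problem 1.1 (Single-path inverse source problem).** For which configurations does one sample of $\partial_\nu u$ on $(0,T)\times\Gamma$ determine $D_0$ and $D_1$ when $W$ is not observed?

**Remark 1.2.** In [18] the two sources are separated by taking expectations and applying Itô's isometry. Neither operation is available for one sample. Quadratic variation does not help, because interior sources produce a flux that is smooth in time.

For deterministic heat equations, source supports were recovered by Hettlich and Rundell [9] and, through exponential asymptotics, by Ikehata [11]. Rundell and Zhang [23] determine both factors of a separable source when the temporal factor is piecewise constant.

For stochastic equations, the results in [15, 26] use moments of the boundary data. The uniqueness theorem of [18] and the later stability estimates for point sources in [19] compare solutions driven by the same Brownian motion in mean square. The single-realization results [8, 17] for wave and Schrödinger equations replace expectation by an average over unbounded times or frequencies. In [1], one known random input determines a thermal conductivity in a finite-dimensional class. In Problem 1.1 the time is finite, the input is unknown, and the competing sets are arbitrary.

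Two definitions are needed to state the answer. For a compact set $C$, let $\mathcal U(C)$ be the unbounded component of $\mathbb R^n\setminus C$. The outer shape of a bounded measurable set $D$ is

$$\operatorname{hull}(D):=\mathbb R^n\setminus\mathcal U(\operatorname{supp}\chi_D).$$

We call $D$ *exceptional* if, for some $N\ge1$ and $r>0$,

$$D=\bigcup_{j=1}^N(x_j+Z),\quad Z\text{ rotation invariant},\quad \operatorname{hull}(Z)=\overline{B_r(0)},\quad |x_i-x_j|>2r\ \ (i\ne j).\tag{1.2}$$

Our contributions are the following.

(i) One path almost surely determines $\operatorname{hull}(D_1)$ for every measurable $D_1$, with $u_0$ and $D_0$ unknown (Theorem 3.1).

(ii) If $c=0$ and $D_1$ is a nonempty Lipschitz open set, one path determines $D_1$ among all measurable sets exactly when $D_1$ is not exceptional (Theorems 6.1 and 6.2). For example, a ball with an off-centre spherical cavity is determined, and so is a pair of separated unequal balls. A ball with a concentric cavity is not determined, nor is a pair of separated equal balls.

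(iii) In the non-exceptional case of (ii), with $u_0$ known, the path determines $D_0$ and the sample of $W$ if $0<|D_0\cap D_1|<|D_1|$. Otherwise exactly two drift supports cannot be distinguished, namely $D_0$ and $D_0\triangle D_1$.

(iv) Let $D$ be a nonempty, bounded, non-exceptional Lipschitz open set. Let $g$ take finitely many values and vanish outside $\operatorname{hull}(D)$. If $\widehat g/\widehat{\chi_D}$ is a meromorphic function of $|\xi|^2$, then it is constant (Theorem 5.1).

Statement (iv) is related to the Pompeiu problem, since a pole of the quotient makes $\widehat{\chi_D}$ vanish on a complex sphere. According to recent counterexamples (see [7] and the references there), one such sphere does not force symmetry. Berenstein and Yang [4] showed that infinitely many force a ball when the boundary is connected. We allow any topology and use neither result. We do borrow the free boundary argument of Williams [27], and the combination of parallel surfaces with Alexandrov's theorem due to Magnanini and Sakaguchi [21]. The elimination of the unknown input in Section 3 is the cross-relation of blind channel identification [28].

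The model of [18] also permits certain random potentials and multiplicative noise. We do not treat these, and Remark 6.4 shows that (i) can fail with multiplicative noise.

Section 2 represents the flux pathwise, and Section 3 proves uniqueness of the outer shape. Section 4 prepares the tools for the rigidity theorem, which is proved in Section 5. Section 6 contains the classification.

## 2. Pathwise representation of the boundary flux

Let $A=\Delta+c$ with domain $H^2(G)\cap H_0^1(G)$. For $f\in L^2(G)$ put

$$k_f(t)=\partial_\nu e^{tA}f|_\Gamma,\qquad K_f(\lambda)=\partial_\nu(\lambda-A)^{-1}f|_\Gamma .$$

The trace inequality gives $\|k_f(t)\|_{L^2(\Gamma)}\le Ct^{-3/4}e^{Ct}\|f\|_{L^2(G)}$. The Laplace transform $\mathcal Lk_f=K_f$ is meromorphic in $\mathbb C$. The symbol $*$ denotes convolution in time, with functions extended by zero to negative times.

Almost surely, $V(t)=\int_0^tu(\tau)\,d\tau$ solves

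$$V_t=AV+u_0+t\chi_{D_0}+W(t)\chi_{D_1},\qquad V(0)=0.$$

Hence observing the flux is equivalent to observing its primitive $\mathcal F(\mathfrak c,W)$, where

$$\mathcal F(\mathfrak c,w):=k_{u_0}*1+k_{\chi_{D_0}}*t+k_{\chi_{D_1}}*w\in C([0,T];L^2(\Gamma)).\tag{2.1}$$

This *record* is defined for every $w$ in the space $C_0[0,T]$ of real continuous paths starting at zero.

Extend $c$ by zero. For $\lambda>\|c\|_\infty$, let $\mathcal G_\lambda=(\lambda-\Delta-c)^{-1}$ on $\mathbb R^n$.

**Lemma 2.1.**

1. *There is $z_0>0$, independent of $f$, such that $K_f(z^2)$ is holomorphic and $O(|z|)$ for $\operatorname{Re}z\ge z_0$.*
2. *If $K_f\equiv0$, then $f=0$.*
3. *Let $f$ be bounded with compact support in $G$, and let $\lambda>\|c\|_\infty$. Then $K_f(\lambda)=0$ if and only if $\mathcal G_\lambda f=0$ on $\mathcal U(\operatorname{supp}f)$.*

*Proof.* For large $z_0$, the distance from $z^2$ to $(-\infty,\|c\|_\infty]$ is at least $|z|$. The spectral theorem and elliptic regularity give (1).

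The residues of $K_f$ are the fluxes of the eigenprojections of $f$. Elliptic unique continuation therefore gives (2).

If $K_f(\lambda)=0$, unique continuation shows that $(\lambda-A)^{-1}f$ vanishes on a collar of the connected boundary $\partial G$. Its zero extension is $\mathcal G_\lambda f$, which then vanishes on $\mathcal U(\operatorname{supp}f)$. The converse holds because the connected set $\mathbb R^n\setminus G$ lies in $\mathcal U(\operatorname{supp}f)$. ∎

For $\mu,\mu'\in\mathcal E'(\mathbb R^n)$ and $R$ meromorphic in $\mathbb C$, we write $\mu'=R(\Delta)\mu$ if

$$\widehat{\mu'}(\zeta)=R(-\zeta\cdot\zeta)\widehat\mu(\zeta).$$

**Lemma 2.2.** *Let $c=0$.*

1. *We have $\mu'=R(\Delta)\mu$ if and only if $\mathcal G_\lambda(\mu'-R(\lambda)\mu)$ has compact support for all $\lambda>0$ other than poles of $R$.*
2. *For bounded functions with compact support in $G$, this is equivalent to $K_{\mu'}=RK_\mu$.*
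3. *If $\mu'=R(\Delta)\mu$ and $\lambda_0\neq0$ is a pole of $R$, then $(\Delta-\lambda_0)v=\mu$ for some $v\in\mathcal E'$.*

*Proof.* For $\lambda\ne0$, the polynomial $\lambda+\zeta\cdot\zeta$ has nonzero gradient on its zero set. By [10, Theorem 7.3.2], a compactly supported distribution belongs to $(\lambda-\Delta)\mathcal E'$ exactly when its Fourier transform vanishes on that set. This proves (3) and, by analytic continuation from $i\mathbb R^n$, also (1). Assertion (2) follows from Lemma 2.1(3). ∎

## 3. Uniqueness of the outer shape

In this section the potential is arbitrary and no regularity of the supports is assumed.

**Theorem 3.1.** *There is a Borel set $\mathcal W\subset C_0[0,T]$ of Wiener measure one with the following property. If $\mathfrak c$ and $\mathfrak c'=(u_0',D_0',D_1')$ are configurations and*

$$\mathcal F(\mathfrak c,w)=\mathcal F(\mathfrak c',w')\quad\text{for some }w,w'\in\mathcal W,\tag{3.1}$$

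*then $\operatorname{hull}(D_1)=\operatorname{hull}(D_1')$.*

**Remark 3.2.** The set $\mathcal W$ does not depend on the configurations, so the competitor $\mathfrak c'$ may be chosen after the record is seen. In particular, configurations with different hulls give mutually singular laws.

We first introduce an algebra of kernels. Let $\Pi=\{z^2:\operatorname{Re}z>z_0\}$. Let $\mathcal A$ consist of the inverse Laplace transforms $p$ of functions $\tilde p$ for which $\lambda^2\tilde p(\lambda)$ is bounded and holomorphic on $\Pi$. Its elements are continuous on $\mathbb R$ and vanish for $t\le0$, and $\mathcal A$ is closed under convolution.

The region $\Pi$ contains a sector of opening $3\pi/2$. Deforming the inversion contour shows that $p$ is analytic for $t>0$, with

$$|p^{(m)}(t)|\le C_\eta^{m+1}m!\,e^{Ct}\qquad(t\ge\eta>0).\tag{3.2}$$

Define

$$\ell(p)=-\limsup_{z\to+\infty}z^{-1}\log|\tilde p(z^2)|,\qquad \ell(0)=\infty.$$

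We use the Phragmén–Lindelöf and Ahlfors–Heins theorems for bounded holomorphic functions in a half-plane [5, Chapters 6–7]. For $p\ne0$ they give $0\le\ell(p)<\infty$ and

$$|\tilde p(z^2)|\le C|z|^{-4}e^{-\ell(p)\operatorname{Re}z},\qquad z^{-1}\log|\tilde p(z^2)|\to-\ell(p).\tag{3.3}$$

The limit is taken as $z\to+\infty$ outside a set of finite logarithmic measure. Consequently $\ell(p*q)=\ell(p)+\ell(q)$.

**Lemma 3.3.** *Let $w_*(t)=(t-T/2)_+$. Suppose that*

$$q*w_*=\alpha+\sum_{j=1}^kp_j*w_j\quad\text{on }[0,T],$$

*where $q,\alpha,p_j\in\mathcal A$ and the $w_j$ are continuous. Then $\ell(q)\ge\min_j\ell(p_j)$.*

*Proof.* We may assume that the minimum is positive. Fix $0<l<\min_j\ell(p_j)$, and put

$$M_m=\sup_{\tau>0}\tau^me^{-l\sqrt{\tau/2}}=(8m^2/l^2)^me^{-2m}.$$

On a line $\operatorname{Re}\lambda=\gamma>0$ we have $\operatorname{Re}\sqrt\lambda=\sqrt{|\lambda|/2}+O(1)$. By (3.3) and Laplace inversion, $p_j\in C^\infty(\mathbb R)$ and $|p_j^{(m)}|\le CM_m$ on $[0,T]$. The same bound holds for $p_j*w_j$. By (3.2) it also holds for $\alpha$ on $[T/4,T]$.

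Set $Q=q*t\in\mathcal A$, so that $(q*w_*)(t)=Q(t-T/2)$. The assumed identity shows that $Q\in C^\infty(\mathbb R)$ and bounds its derivatives on $[0,T/2]$. Using (3.2) for $t\ge T/2$, we obtain

$$|Q^{(m)}(t)|\le CM_me^{Ct}\qquad(t\ge0,\ m\ge0).$$

Thus $|\lambda^m\tilde Q(\lambda)|\le CM_m$ on $\operatorname{Re}\lambda=\gamma$ for a large $\gamma$. The choice $m=\lfloor\frac l2\sqrt{|\lambda|/2}\rfloor$ shows that $e^{l\sqrt\lambda}\tilde Q(\lambda)$ is bounded on this line. It has order at most $1/2$ to the right of the line, so it is bounded there by Phragmén–Lindelöf. Hence $\ell(q)=\ell(Q)\ge l$. ∎

The next lemma transfers this property of one path to almost every Brownian path.

**Lemma 3.4.** *There is a Borel set $\mathcal W$ of Wiener measure one with the following property. If $w\in\mathcal W$, $w'\in C[0,T]$, $p,q,\alpha\in\mathcal A$, and*

$$q*w=p*w'+\alpha\quad\text{on }[0,T],$$

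*then $\ell(q)\ge\ell(p)$. In particular, $p=0$ implies $q=0$.*

*Proof.* Let $\mathcal N$ be the set of $w\in C_0[0,T]$ that satisfy some finite relation

$$q*w=\alpha+\sum_jp_j*w_j\quad\text{on }[0,T],\qquad \ell(p_j)>\ell(q)\text{ for all }j,$$

with $q\ne0$, $\alpha$ and $p_j$ in $\mathcal A$, and continuous $w_j$. Given two such relations, convolve each with the left-hand kernel of the other and add. Since $\ell$ is additive, this shows that $\mathcal N$ is a linear space.

By Montel's theorem, the transforms of elements of $\mathcal A$ form a $\sigma$-compact set of holomorphic functions. The maps $\tilde p\mapsto\ell(p)$ and $\tilde p\mapsto p|_{[0,T]}$ are Borel. Thus $\mathcal N$ is a countable union of projections of Borel sets, and it is Wiener measurable.

By Lemma 3.3, $w_*\notin\mathcal N$. Each line parallel to $w_*$ therefore meets $\mathcal N$ at most once. The Gaussian variable $\xi=2(W(T)-W(T/2))/T$ is independent of $W-\xi w_*$. Fubini's theorem now shows that $\mathcal N$ is null. Take for $\mathcal W$ a Borel set of full measure disjoint from $\mathcal N$. ∎

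*Proof of Theorem 3.1.* Put $f=\chi_{D_1}$ and $g=\chi_{D_1'}$. If both vanish there is nothing to prove. By symmetry we may assume $f\ne0$.

**Step 1. Elimination of the noise.** For $\phi\in L^2(\Gamma)$ define

$$p_\phi=\langle k_f,\phi\rangle*t^2,\qquad q_\phi=\langle k_g,\phi\rangle*t^2.$$

These belong to $\mathcal A$ by Lemma 2.1(1). Equation (3.1) gives

$$p_\phi*w=q_\phi*w'+\alpha_\phi\quad\text{on }[0,T],\qquad\alpha_\phi\in\mathcal A.\tag{3.4}$$

For two test functions $\phi,\psi$, it follows that

$$(p_\phi*q_\psi-p_\psi*q_\phi)*w=q_\psi*\alpha_\phi-q_\phi*\alpha_\psi\quad\text{on }[0,T].$$

By Lemma 3.4, the kernel on the left vanishes. Using Lemma 2.1(2), fix $\phi$ with $p_\phi\ne0$. Taking Laplace transforms gives

$$K_g=RK_f,\qquad R=\tilde q_\phi/\tilde p_\phi\ \text{ meromorphic in }\mathbb C.\tag{3.5}$$

**Step 2. Comparison of distances.** Apply Lemma 3.4 to (3.4), once for $w$ and once for $w'$. We obtain $\ell(p_\phi)=\ell(q_\phi)$. Hence $g\ne0$, and by (3.3), $z^{-1}\log|R(z^2)|\to0$ along a sequence $z\to+\infty$.

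Let $O=\mathcal U(\operatorname{supp}f\cup\operatorname{supp}g)$. Lemma 2.1(3) gives $\mathcal G_{z^2}g=R(z^2)\mathcal G_{z^2}f$ on $O$. Since $f\ge0$,

$$(z^2+\|c\|_\infty-\Delta)^{-1}f\le\mathcal G_{z^2}f\le(z^2-\|c\|_\infty-\Delta)^{-1}f.$$

Therefore $-z^{-1}\log\mathcal G_{z^2}f(x)\to\operatorname{dist}(x,\operatorname{supp}f)$ for $x\in O$, and likewise for $g$. The two distance functions agree on $O$, so $\partial O$ lies in both supports. Thus $O=\mathcal U(\operatorname{supp}f)=\mathcal U(\operatorname{supp}g)$. ∎

## 4. Preliminaries on wave propagation

From now on $c=0$. This section converts the relation $g=R(\Delta)f$ into local information on $g$.

We write $F\prec e^{-lz}$ if $F(z)=O(e^{-l'z})$ as $z\to+\infty$ for every $l'<l$. Two classical facts will be used.

**(L)** A distribution of exponential growth on $\mathbb R$, with support bounded below, vanishes on $(-\infty,l)$ if and only if its Laplace transform is $\prec e^{-lz}$.

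**(H)** Let $\Omega$ be open and convex, and let $x_0\in\Omega$. A distributional solution of the wave equation in $\{(t,x):x\in\Omega,\ |t|+|x-x_0|<l\}$ that vanishes near $(-l,l)\times\{x_0\}$ is zero. This is Holmgren's theorem in the form [10, Theorem 8.6.8].

For $\mu\in\mathcal E'(\mathbb R^n)$ put $Y_\mu=\cos(t\sqrt{-\Delta})\mu$. For $x\notin\operatorname{supp}\mu$, the distribution $Y_\mu(\cdot,x)$ is even and tempered, depends smoothly on $x$, and vanishes for $|t|<\operatorname{dist}(x,\operatorname{supp}\mu)$. Its part $Y_\mu^+$ on $t>0$ has Laplace transform $z\mathcal G_{z^2}\mu(x)$.

**Lemma 4.1.** *Suppose $\mu'=R(\Delta)\mu$ and $R(z^2)\prec e^{-sz}$ with $s\ge0$. For $x\in\mathcal U(\operatorname{supp}\mu)$, the distribution $\mu'$ vanishes on the open ball with centre $x$ and radius $s+\operatorname{dist}(x,\operatorname{supp}\mu)$. Moreover, for large $z$,*

$$\mathcal G_{z^2}\mu'(x)=R(z^2)\mathcal G_{z^2}\mu(x).$$

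*Proof.* On $O=\mathcal U(\operatorname{supp}\mu\cup\operatorname{supp}\mu')$ the identity follows from Lemma 2.2 and analyticity. Then (L) and (H), applied to $Y_{\mu'}$, give the vanishing statement for $x\in O$. That statement prevents $O$ from having a boundary point in $\mathcal U(\operatorname{supp}\mu)$, so the two sets coincide. ∎

An *interface* is a compact connected real-analytic hypersurface $S\subset\mathbb R^n$. Let $H$ be the bounded domain that it encloses and $\nu$ its outward normal. Let $\kappa_i$ be its principal curvatures, taken positive for a sphere. For $y\in S$ put

$$y_\rho=y-\rho\nu(y),\qquad J(y,\rho)=\prod_{i=1}^{n-1}(1-\rho\kappa_i(y)).$$

Given $s\ge0$, call $y$ *regular* if $s\kappa_i(y)<1$ for every $i$. For such $y$, take a small $h>0$ and put $x_0=y_{-h}$. The map $(y',\rho)\mapsto y'_\rho$ gives analytic coordinates near the segment $[x_0,y_s]$. In these coordinates $|\nabla\rho|=1$ and $\Delta\rho=\partial_\rho\log J$.

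The next lemma is a convergent progressing wave expansion, in the spirit of [20]. We need it along the whole segment, and we include a proof by the nested-domain method used in [25].

**Lemma 4.2.** *Let $y$ be regular. There are a convex neighbourhood $\Omega$ of $[x_0,y_s]$, a number $\delta>0$, and an analytic function*

$$P(x,\tau)=\sum_{j\ge0}a_j(x)\tau^j/j!\quad\text{on }\Omega\times(-\delta,\delta)$$

*such that $a_0>0$ and*

$$2\partial_\rho a_j+(\Delta\rho)a_j=-\Delta a_{j-1},\qquad a_{-1}=0.\tag{4.1}$$

*The function $\Theta(t,x)=\mathbf 1_{\{t+\rho>0\}}P(x,t+\rho)$ solves the wave equation for $x\in\Omega$ and $t+\rho<\delta$. In that region it equals $2Y^+_{\chi_H}$ for $x$ near $x_0$.*

*Proof.* **Step 1. Construction near $x_0$.** Let $m_x(q)$ be the density of the image of Lebesgue measure on $H$ under $p\mapsto q=|x-p|^2-\rho(x)^2$. Near $y$, use as coordinates $q$ and the normal projection of $p$ on $S$.

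The restriction $q|_S$ has a nondegenerate minimum equal to zero. By the analytic Morse lemma with parameter $x$, the set $H$ becomes $\{|\eta|^2<q\}$, with $\eta\in\mathbb R^{n-1}$. Integrating the Jacobian in $\eta$ gives, for small $q$,

$$m_x(q)=\sum_{j\ge0}c_j(x)q_+^{j+(n-1)/2}.$$

Here $c_0(x_0)>0$, and $|c_j|\le C^{j+1}$ in a complex neighbourhood of $x_0$.

Let $\chi_+^\alpha=q_+^\alpha/\Gamma(\alpha+1)$, continued analytically in $\alpha$. The fundamental solution of the wave equation [10, Section 6.2] gives

$$Y_{\chi_H}^+(t,x)=\pi^{(1-n)/2}\,t\,\big(\chi_+^{-(n+1)/2}*m_x\big)(t^2-\rho^2),\qquad t>0.$$

We have $\chi_+^\alpha*\chi_+^\beta=\chi_+^{\alpha+\beta+1}$. Hence the convolution is the convergent series $\sum_jc_j\Gamma(j+\frac{n+1}2)q_+^j/j!$.

Put $\tau=t+\rho$, so that $t^2-\rho^2=\tau(\tau-2\rho)$ with $\rho<0$. This defines $P$ near $(x_0,0)$. For a function of the form $\Theta$, the wave equation is equivalent to (4.1).

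**Step 2. Continuation along the segment.** With $b_j=J^{1/2}a_j$, equation (4.1) reads $\partial_\rho b_j=Lb_{j-1}$, where $L$ is a second-order operator with analytic coefficients. Let $\xi$ be analytic coordinates on $S$ centred at $y$. By Step 1, $|b_j(\xi,-h)|\le C^{j+1}j!$ for complex $|\xi|<\varepsilon$.

Let $N$ be the gauge of a thin convex complex neighbourhood of $[0,h+s]$, and put

$$\omega=1-|\xi|/\varepsilon-N(\rho+h).$$

We may assume that $L$ has bounded holomorphic coefficients on $\{\omega>0\}$. If $b$ is holomorphic there and $|b|\le\omega^{-j}$, Cauchy's estimates give $|Lb|\le C(j+1)^2\omega^{-j-2}$. The integral of $Lb$ along the segment from $(\xi,-h)$ to $(\xi,\rho)$ is then bounded by $C(j+1)\omega^{-j-1}$.

Induction gives $|b_j|\le C_1^{j+1}j!\,\omega^{-j-1}$. Since $[x_0,y_s]$ is a compact subset of $\{\omega>0\}$, the series converges as asserted. ∎

**Assumption 4.3.** There are $\delta_0>0$ and a nonzero $\Phi\in\mathcal E'(\mathbb R)$, with $s:=\min\operatorname{supp}\Phi\ge0$, such that

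$$R(z^2)=z\,\mathcal L\Phi(z)+O(e^{-(s+\delta_0)z})\qquad(z\to+\infty).$$

By (L), this implies that $R(z^2)\prec e^{-lz}$ exactly when $l\le s$. For a regular point $y$, define a distribution near $y_s$ by

$$\Psi(x)=a_0(x)\Phi(\rho)+\int_{-\infty}^{\rho}(\partial_\tau P)(x,\rho-t)\,\Phi(t)\,dt.\tag{4.2}$$

The integral is understood as a convolution. Note that $\Psi=0$ for $\rho<s$.

**Lemma 4.4.** *Suppose that Assumption 4.3 holds and that $y$ is regular. Let $X$ be the identity operator, a constant vector field, or an infinitesimal rotation. Suppose that $\mu\in\mathcal E'$ vanishes near $x_0$ and that, for some $\eta>0$ and all $x$ near $x_0$,*

$$\mathcal G_{z^2}\mu(x)=R(z^2)X\mathcal G_{z^2}\chi_H(x)+O(e^{-(s+h+\eta)z}).$$

*Then $\mu=X\Psi$ near $y_s$.*

*Proof.* The distribution $Y=\Phi'*\Theta$ solves the wave equation for $x\in\Omega$ and $t+\rho<s+\delta$, and $Y(0,\cdot)=\Psi$. Put $\bar Y(t)=\frac12(Y(t)+Y(-t))$. Since $X$ commutes with $\Delta$, the distribution $X\bar Y$ is a solution where $|t|+\rho<s+\delta$.

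By (L) and Lemma 4.2, there is $\delta'\in(0,\delta)$ such that $Y_\mu=X\bar Y$ for $x$ near $x_0$ and $|t|<s+h+\delta'$. On $\Omega$ we have $\rho(x)\le|x-x_0|-h$. Both solutions are therefore defined on

$$\{(t,x):x\in\Omega,\ |t|+|x-x_0|<s+h+\delta'\},$$

and they agree there by (H). This set contains $(0,y_s)$. Restriction to $t=0$ proves the claim. ∎

The coefficients $a_j$ do not depend on $R$. Apply Lemma 4.4 with $R=1$, $\Phi=\chi_{[0,1]}$, $X=I$ and $\mu=\chi_H$. It gives $P(x,\rho(x))=1$ near $y$. Together with (4.1), this yields

$$a_0=J^{-1/2},\qquad a_1=-\partial_\rho a_0\ \text{ on }S.\tag{4.3}$$

## 5. Rigidity analysis

We call a measurable function *simple* if it takes finitely many values outside a null set. The main result of this section is deterministic.

**Theorem 5.1 (Rigidity of radial quotients).** *Let $D\subset\mathbb R^n$, $n\ge2$, be a nonempty bounded open set with Lipschitz boundary. Let $g$ be a real simple function that vanishes outside $\operatorname{hull}(D)$. If $g=R(\Delta)\chi_D$ for a nonconstant meromorphic function $R$, then $D$ is exceptional.*

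The argument has three parts.

1. We show that an interface on which (4.2) is simple must be a sphere, whose radius is determined by $R$.
2. We use a pole of $R$ to prove that components of $\partial D$ are analytic.
3. We treat the outer components using translations and the inner components using rotations.

### 5.1. Admissible interfaces

In this subsection Assumption 4.3 holds with a fixed $\Phi$. We write $\operatorname{osc}\psi(t)$ for the limit of the essential oscillation of $\psi$ on intervals shrinking to $t$.

**Definition 5.2.** An interface is *admissible* if $\Psi$ is simple near $y_s$ for some regular point $y$.

We shall use the following case of Alexandrov's theorem [2], as in [21]. If $t>0$, if $t\kappa_i<1$ everywhere on an interface, and if $J(\cdot,t)$ is constant, then the interface is a sphere.

**Lemma 5.3.** *Let $S$ be admissible, with $y$ as in Definition 5.2.*

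1. *The distribution $\Phi$ is bounded near $s$, and $\Psi=\psi(\rho)$ near $y_s$ for a simple function $\psi$.*
2. *The set $\mathcal T=\{t\text{ near }s:\operatorname{osc}\Phi(t)>0\}$ contains $s$. If $s$ is isolated in $\mathcal T$, then $\psi$ is a nonzero constant on some interval $(s,s+\eta)$.*
3. *Suppose that $s>0$, or that $s$ is not isolated in $\mathcal T$. Then all admissible interfaces are spheres of the same radius.*

*Proof.* **Step 1. Reduction to one variable.** Integrate (4.2) against a nonzero, nonnegative test function of the tangential variable $y'$. We obtain a Volterra equation of the second kind for $\Phi$, with smooth kernel and bounded right-hand side. The integral operator gains one derivative, so $\Phi$ is bounded near $s$. The integral in (4.2) is therefore continuous.

For almost every $\rho$, the function $\Psi(\cdot,\rho)$ is continuous and simple, hence constant. This proves (1). It also gives

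$$\operatorname{osc}\Phi(t)=J(y',t)^{1/2}\operatorname{osc}\psi(t)\tag{5.1}$$

for all $(y',t)$ near $(y,s)$.

The function $\psi$ vanishes to the left of $s$. It cannot vanish on a neighbourhood of $s$, since uniqueness for the Volterra equation would give $s\notin\operatorname{supp}\Phi$. As $\psi$ is simple, $\operatorname{osc}\psi(s)>0$. A simple function is almost everywhere constant near any point of zero oscillation, so (2) follows.

**Step 2. Sphericity.** Under the hypothesis of (3), formula (5.1) applies at some $t\in\mathcal T$ with $t>0$. Thus $J(\cdot,t)$ is a positive constant near $y$, and by analyticity on all of $S$. The factors $1-t\kappa_i$ are positive at $y$ and never vanish. Alexandrov's theorem shows that $S$ is a sphere. Its radius exceeds $s$ because $y$ is regular.

**Step 3. Equality of radii.** Suppose that two admissible spheres have radii $r_1\ne r_2$. By (5.1), for $t\in\mathcal T$ near $s$,

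$$\Big(\frac{1-t/r_1}{1-t/r_2}\Big)^{(n-1)/2}=\frac{\operatorname{osc}\psi_2(t)}{\operatorname{osc}\psi_1(t)}.$$

The left side is strictly monotone and the right side has finitely many values. Hence $s$ is isolated in $\mathcal T$, and so $s>0$.

By (2) and the Volterra equation, $\Phi$ is smooth on some interval $[s,s+\eta)$, and $\Phi(s+)\ne0$. Differentiating (4.2) at $\rho=s+$ gives, for either sphere,

$$-\frac{\Phi'(s+)}{\Phi(s+)}=\frac{\partial_\rho a_0+a_1}{a_0}\Big|_{\rho=s}.$$

For a sphere of radius $r$, put $m=(n-1)/2$. Equations (4.1) and (4.3) give

$$a_0=\Big(\frac r{r-\rho}\Big)^m,\qquad \partial_\rho\frac{a_1}{a_0}=-\frac{\Delta a_0}{2a_0}=\frac{m(m-1)}{2(r-\rho)^2},\qquad \frac{a_1}{a_0}\Big|_{\rho=0}=-\frac mr.$$

Consequently

$$-\frac{\Phi'(s+)}{\Phi(s+)}=\frac{n^2-1}{8}\,\frac{s}{r(r-s)}.$$

The right side is strictly decreasing for $r>s$. This contradicts $r_1\ne r_2$. ∎

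**Lemma 5.4.** *Let $f,g$ be compactly supported simple functions with $g=R(\Delta)f$, and let $S=\partial H$ be an interface. Let $\mathfrak g$ be either the space of constant vector fields or the space of infinitesimal rotations about $0$. In the second case, assume that $S$ is not a sphere centred at $0$. Suppose that:*

- *$f-\sigma\chi_H$ is constant near $S$ for some $\sigma\neq0$;*
- *$Xf=0$ for all $X\in\mathfrak g$ on an unbounded connected open set that contains an exterior collar of $S$.*

*Then $S$ is admissible. In the first case, $g-\sigma\Psi$ is constant near $y_s$ for each regular point $y$.*

*Proof.* By Lemma 4.1, there is $\eta>0$ such that, for $X\in\mathfrak g$ and $x$ in a thin exterior collar of $S$,

$$\mathcal G_{z^2}Xg(x)=R(z^2)\big[\sigma X\mathcal G_{z^2}\chi_H(x)+O(e^{-\eta z})\big].\tag{5.2}$$

We take the collar of width less than $\eta/2$. The same lemma gives

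$$Xg=0\quad\text{on }B_{s+h}(y_{-h})\qquad(y\in S,\ h>0\text{ small}).\tag{5.3}$$

In particular, $Xg=0$ at distance less than $s$ from $S$.

**Step 1. Existence of regular points.** Choose $X\in\mathfrak g$ that is not everywhere tangent to $S$. By analyticity, the open set $S'=\{X\cdot\nu\ne0\}$ is dense in $S$. If $s=0$, every point is regular. Assume now that $s>0$.

Let $y\in S'$ and $x=y_{-h}$. We have $X\chi_H=-(X\cdot\nu)\,dS$, and $y$ is the unique point of $S$ nearest to $x$. Hence $z^{-1}\log|X\mathcal G_{z^2}\chi_H(x)|\to-h$.

Since $R(z^2)\prec e^{-lz}$ fails for $l>s$, equation (5.2) forces $\operatorname{supp}Xg$ to meet $\overline{B_{s+h}(x)}$. Every point of this closed ball except $y_s$ lies in $B_{s+2h}(y_{-2h})$. By (5.3),

$$y_s\in\operatorname{supp}Xg.\tag{5.4}$$

It follows that $B_s(y_s)\subset H$ and $s\kappa_i(y)\le1$. By density, this holds for all $y\in S$.

Suppose that no point is regular. Then $\max_i\kappa_i\equiv1/s$ and $J(\cdot,s)\equiv0$. By the area formula, the compact set $N=\{y_s:y\in S\}$ has zero $(n-1)$-dimensional measure.

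A point of $H$ at distance $t\ge s$ from $S$ has the form $y_t$ with $t\kappa_i(y)\le1$ for all $i$, so $t=s$. Thus, inside $H$, the distribution $Xg=\operatorname{div}(gX)$ is supported in $N$. There are cutoff functions equal to one near $N$ and tending to zero in $W^{1,1}$. Since $gX$ is bounded, it follows that $Xg=0$ in $H$. This contradicts (5.4).

**Step 2. Simplicity of $\Psi$.** The regular points form a nonempty open set. At any of them, (5.2) and Lemma 4.4 give $X(g-\sigma\Psi)=0$ near $y_s$ for all $X\in\mathfrak g$. For constant fields this proves the lemma.

For rotations, choose a regular point $y\in S'$. Its normal line misses the origin, so $\rho$ and $|x|$ can be completed to a coordinate system near $y_s$. In a coordinate box, $g-\sigma\Psi$ depends only on $|x|$. It equals the simple function $g$ on the half $\{\rho<s\}$ of the box. It is therefore simple on the whole box, and so is $\Psi$. ∎

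### 5.2. Analyticity of Lipschitz free boundaries

We use the following local regularity theorem [3, 6, 13]; see [24, Theorem 1.4 and Section 1.3]. Let $H$ be Lipschitz near $y\in\partial H$. Suppose that a real function vanishes outside $\overline H$ and has Laplacian $F\chi_H$ near $y$, where $F\in C^{k,\alpha}$, $k\ge1$, $0<\alpha<1$ and $F(y)\ne0$. Then $\partial H$ is $C^{k+1,\alpha}$ near $y$.

For real $\lambda_0$ the next lemma goes back to [27]. For complex $\lambda_0$ we use the hodograph method of [14].

**Lemma 5.5.** *Let $H$ be Lipschitz near $y\in\partial H$, and let $\lambda_0\in\mathbb C$. Suppose that, near $y$, we have $(\Delta-\lambda_0)v=\chi_H$ and $v=0$ outside $\overline H$. Then $\partial H$ is analytic near $y$.*

*Proof.* Elliptic regularity gives $v\in C^{1,\alpha}$. Apply the quoted theorem to $\operatorname{Re}v$ with $F=1+\operatorname{Re}(\lambda_0v)$. Alternate it with Schauder estimates, extending $F|_{\overline H}$ across $\partial H$ at each stage. This shows that $\partial H$ and $v|_{\overline H}$ are smooth near $y$.

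Choose coordinates with $\nu(y)=-e_n$, and put $p=\partial_nv=p_1+ip_2$. Then $\Delta p=\lambda_0p$ in $H$. On $\partial H$ we have $D^2v=\nu\otimes\nu$, so $p=0$ and $\nabla p=\nu_n\nu$. In particular, $\nabla p_1(y)=e_n$, and $|\nabla p_1|^2=\partial_np_1$ on $\partial H$.

Take $\xi=(x',p_1(x))$ as independent variables, and $\psi=x_n$, $\phi=p_2$ as unknowns. The Laplacian becomes

$$L=\sum_{j,k}\gamma^{jk}(\nabla\psi)\,\partial_{\xi_j}\partial_{\xi_k}+\operatorname{Re}\big(\lambda_0(\xi_n+i\phi)\big)\partial_{\xi_n},$$

where $(\gamma^{jk})$ is analytic and positive definite. The unknowns satisfy

$$L\psi=0,\qquad L\phi=\operatorname{Im}\big(\lambda_0(\xi_n+i\phi)\big)\qquad(\xi_n>0),$$

$$\partial_n\psi=1+|\nabla'\psi|^2,\qquad\phi=0\qquad(\xi_n=0).$$

At the point corresponding to $y$, the principal part of the linearization consists of two uncoupled Laplace equations. One has a Neumann condition and the other a Dirichlet condition. Smooth solutions of analytic elliptic systems with analytic complementing boundary conditions are analytic up to the boundary [22, Chapter 6]. Hence the graph $x_n=\psi(x',0)$ is analytic. ∎

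### 5.3. Proof of the rigidity theorem

*Proof of Theorem 5.1.* Put $f=\chi_D$. The boundary of $D$ has finitely many components, each enclosing a bounded domain. Let $S_1,\dots,S_N$ be the outermost ones. The closed regions that they enclose are disjoint, and their union is $\operatorname{hull}(D)$.

**Step 1. The quotient has a pole.** For a unit vector $\vartheta$,

$$R(z^2)=\int g(x)e^{zx\cdot\vartheta}dx\Big/\int_De^{zx\cdot\vartheta}dx.$$

The support condition on $g$ and the interior cone condition on $D$ give $|R(z^2)|\le Cz^n$ for $z\ge1$.

Suppose that $R$ is entire. The formula shows that $R(z^2)$ is of bounded type, that is, a quotient of bounded holomorphic functions, in each half-plane $\pm\operatorname{Re}z>0$. By Krein's theorem [16, Lecture 16], such an entire function has exponential type, equal to the larger of its exponential growth rates along the two real half-axes. The type is therefore zero. Polynomial growth on the real axis then makes $R$ a polynomial.

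It follows that $g=R(0)f$ off the null set $\partial D$. Thus $R$ is constant, a contradiction.

Let $\lambda_0$ be a pole of $R$. It is nonzero because $\widehat f(0)>0$. Lemma 2.2 gives a compactly supported solution of $(\Delta-\lambda_0)v=f$, which vanishes outside $\operatorname{hull}(D)$ by analyticity. By Lemma 5.5, every $S_j$ is an interface.

**Step 2. Verification of Assumption 4.3.** We first normalize. If $R(z^2)-\theta$ decays exponentially as $z\to+\infty$ for some real $\theta$, replace $(g,R)$ by $(g-\theta f,R-\theta)$. This preserves all the hypotheses.

Take $y\in S_1$ and $x_0=y_{-h}$ with $h$ small. Lemma 4.2 with $s=0$, followed by an integration by parts, gives

$$2z^2e^{hz}\mathcal G_{z^2}f(x_0)=a_0(x_0)+\mathcal L\beta(z)+O(e^{-\eta z}),$$

where $\eta>0$ and $\beta$ is bounded with compact support in $[0,\infty)$. By a Neumann series, $(a_0(x_0)+\mathcal L\beta)^{-1}=\mathcal Lm$ for a measure $m$ of exponential growth on $[0,\infty)$.

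Set $\Phi_1=2m*Y_g^+(\cdot+h,x_0)$. Its support lies in $[0,\infty)$, since $\operatorname{dist}(x_0,\operatorname{supp}g)\ge h$. Lemma 4.1 gives

$$R(z^2)=\frac{\mathcal G_{z^2}g(x_0)}{\mathcal G_{z^2}f(x_0)}=z\,\mathcal L\Phi_1(z)\big(1+O(e^{-\eta z})\big).$$

Thus $\Phi_1\ne0$. Put $s=\min\operatorname{supp}\Phi_1$, and cut $\Phi_1$ off beyond $s+1$ to obtain $\Phi$.

**Step 3. The outer components.** By Lemma 5.4 with constant fields, each $S_j$ is admissible. We check the hypothesis of Lemma 5.3(3).

Suppose that $s=0$ and that $0$ is isolated in $\mathcal T$. Near a point $y\in S_1$, the constant $g-\Psi$ is zero, because both terms vanish on the exterior side. By Lemma 5.3(2), $g=\theta f$ near $y$ for a constant $\theta$. For an exterior point $x$ sufficiently close to $y$, the function

$$R(z^2)-\theta=\mathcal G_{z^2}(g-\theta f)(x)\big/\mathcal G_{z^2}f(x)$$

then decays exponentially. By the normalization in Step 2, $R(z^2)$ itself decays exponentially. This contradicts $s=0$.

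Hence all admissible interfaces are spheres of one radius $r$. In particular, $S_j=\partial B_r(x_j)$, and $|x_i-x_j|>2r$ for $i\neq j$.

**Step 4. The inner components.** Let $f_j$ and $g_j$ be the restrictions of $f(\cdot+x_j)$ and $g(\cdot+x_j)$ to $B_r(0)$, extended by zero. Write $f_j=\chi_{Z_j}$.

For $\lambda>0$, the function $\mathcal G_\lambda(g-R(\lambda)f)$ is supported in the disjoint closed balls $\overline{B_r(x_j)}$. Restricting it to one ball and applying Lemma 2.2 gives $g_j=R(\Delta)f_j$. The same lemma provides a compactly supported $v_j$ with $(\Delta-\lambda_0)v_j=f_j$, and $v_j$ is continuous by elliptic regularity.

Let $\Sigma$ be the union of those components of $\partial Z_j$ that are not spheres centred at $0$, and suppose that $\Sigma\ne\emptyset$. Choose an outermost component $S=\partial H$ of $\Sigma$. For each infinitesimal rotation $X$ we have $Xf_j=0$ on $\mathcal U(\Sigma)$. By analyticity and compact support, $Xv_j=0$ there too.

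Near $y\in S$ write $f_j=f_*+\sigma\chi_H$, with $f_*$ constant and $\sigma=\pm1$. On the exterior side, $v_j$ is locally radial. By the radial ordinary differential equation and analytic continuation, it agrees there with a radial solution $v_*$ of

$$(\Delta-\lambda_0)v_*=f_*\quad\text{in }\mathbb R^n\setminus\{0\}.$$

If $y=0$, boundedness of $v_j$ makes the singularity of $v_*$ removable. In all cases Lemma 5.5 applies to $\sigma(v_j-v_*)$, so $S$ is an interface.

By Lemma 5.4 with rotations, $S$ is admissible. It is therefore a sphere of radius $r$ contained in the open ball $B_r(0)$, which is impossible. Thus every $Z_j$ is rotation invariant.

**Step 5. Conclusion.** Suppose that $Z_i\ne Z_j$. The radial step function $f_i-f_j$ has its outermost jump on a sphere of radius less than $r$. Since $g_i-g_j=R(\Delta)(f_i-f_j)$, Lemma 5.4 with constant fields makes this sphere admissible. This contradicts Step 3. Hence all the $Z_j$ coincide, and $D$ is exceptional. ∎

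## 6. Uniqueness and nonuniqueness of the source supports

We now return to Problem 1.1. The set $\mathcal W$ is the one given by Lemma 3.4.

**Theorem 6.1 (Non-exceptional supports).** *Let $c=0$, and let $D_1$ be a nonempty Lipschitz open set that is not exceptional. If (3.1) holds for an arbitrary configuration $\mathfrak c'$, then $D_1'=D_1$. If also $u_0'=u_0$, there is $\theta\in\{-1,0,1\}$ such that*

$$\chi_{D_0}-\chi_{D_0'}=\theta\chi_{D_1},\qquad w'(t)=w(t)+\theta t.\tag{6.1}$$

*In that case, $0<|D_0\cap D_1|<|D_1|$ implies $D_0'=D_0$ and $w'=w$.*

**Theorem 6.2 (Sharpness).** *Let $c=0$. Each of the following changes replaces the law of the record by a mutually absolutely continuous law.*

1. *For a Lipschitz open set $D_1$ of the form (1.2), replace $Z$ by a rotation-invariant measurable set $Z'$ with $Z\triangle Z'\subset B_{r'}(0)$ for some $r'<r$.*
2. *If $D_1\subset D_0$ or $D_0\cap D_1=\emptyset$, replace $D_0$ by $D_0\triangle D_1$.*

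*Consequently, no measurable function of the record distinguishes the two configurations with probability one.*

*Proof of Theorem 6.1.* **Step 1. The diffusion support.** Put $f=\chi_{D_1}$ and $g=\chi_{D_1'}$. By (3.5) and Lemma 2.2, $g=R(\Delta)f$. By Theorem 3.1, $g$ is nonzero and vanishes outside $\operatorname{hull}(D_1)$. Theorem 5.1 shows that $R$ is constant. Hence $g=f$.

**Step 2. Localization of the drift difference.** Assume $u_0=u_0'$, and put $g_0=\chi_{D_0}-\chi_{D_0'}$ and $\zeta=w'-w$. Then

$$k_{g_0}*t=k_f*\zeta\quad\text{on }[0,T].\tag{6.2}$$

Thus the Dirichlet solution of $V_t=\Delta V+tg_0-\zeta f$, $V(0)=0$, has zero flux on $\Gamma$.

The set $O=G\setminus\operatorname{hull}(D_1)$ is connected, because $\partial G$ is connected. The second differences $V(t+2\eta)-2V(t+\eta)+V(t)$ solve the homogeneous heat equation in $O$, with zero Cauchy data on $\Gamma$. Extension by zero across $\Gamma$ and spatial analyticity show that they vanish.

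Hence $V=tV_1(x)$ in $O$. The equation becomes $V_1=t(\Delta V_1+g_0)$, which gives $V_1=0$ and $g_0=0$ in $O$.

**Step 3. The drift support and the noise.** Take $p_\phi$ as in Section 3, and put $\alpha_\phi=\langle k_{g_0},\phi\rangle*t*t^2\in\mathcal A$. By (6.2),

$$p_\psi*\alpha_\phi=p_\phi*\alpha_\psi\quad\text{on }[0,T].$$

Analyticity extends this identity to all positive times. Hence $K_{g_0}=R_0K_f$ for a meromorphic function $R_0$. Lemma 2.2, Step 2 and Theorem 5.1 give $g_0=\theta f$, necessarily with $\theta\in\{-1,0,1\}$.

Now $p_\phi*(\zeta-\theta t)=0$ on $[0,T]$. A nonzero element of $\mathcal A$ has $0$ in its support, so Titchmarsh's convolution theorem gives $\zeta=\theta t$. Finally, $\theta=1$ requires $D_1\subset D_0$, and $\theta=-1$ requires $D_0\cap D_1=\emptyset$. ∎

*Proof of Theorem 6.2.* Assertion (2) follows from (2.1) and the Cameron–Martin theorem, since the change has the same effect as replacing $W(t)$ by $W(t)\pm t$.

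For (1), let $f$ and $g$ be the characteristic functions of the two diffusion supports. Both are supported in $\operatorname{hull}(D_1)\subset G$. Define

$$m_Z(\lambda)=\int_Z\cosh(\sqrt\lambda\,x\cdot e_1)\,dx.$$

Then $g=R(\Delta)f$ with $R=m_{Z'}/m_Z$, and Lemma 2.2 gives $K_g=RK_f$.

Since $Z$ is Lipschitz, we may increase $r'$ so that $Z$ contains $\{r'<|x|<r\}$. For $\operatorname{Re}z>0$,

$$m_Z(z^2)=(2\pi r/z)^{n/2}I_{n/2}(rz)+O(e^{r'\operatorname{Re}z}),$$

and the same formula holds for $Z'$. In the sector $|\arg z|\le\pi/4$ we have $I_{n/2}(rz)\sim e^{rz}/\sqrt{2\pi rz}$. Therefore $R-1$ is holomorphic and $O(e^{-\eta\sqrt{|\lambda|}})$ in some right half-plane, with $\eta>0$.

It follows that $R-1=\mathcal L\beta$ for a real $\beta\in C^\infty(\mathbb R)$ that vanishes for $t\le0$. Thus

$$\mathcal F(\mathfrak c',W)=\mathcal F(\mathfrak c,W+\beta*W).$$

The process $\beta*W$ has the adapted derivative $\beta'*W$, which is bounded by $C\max_{\tau\le t}|W(\tau)|$. Girsanov's theorem holds under this linear growth condition [12, Corollary 3.5.16]. The law of $W+\beta*W$ is therefore equivalent to Wiener measure, which proves (1). ∎

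**Remark 6.3.** Theorem 3.1 fails if $\mathcal W$ is replaced by all of $C_0[0,T]$. Take concentric balls of radii $r'<r$. The computation above shows that $m_{B_{r'}}/m_{B_r}=\mathcal L\beta$ for a smooth $\beta$. The smaller ball driven by $w$ then has the same record as the larger ball driven by the smooth path $\beta*w$.

**Remark 6.4.** Theorem 3.1 can also fail with multiplicative noise. Let $G$ be the unit ball, let $u_0$ be its first Dirichlet eigenfunction, and consider

$$du=\Delta u\,dt+(u+f)\,dW,\qquad f=0\ \text{ or }\ f=\chi_{B_{1/2}(0)}.$$

With $M=e^{-W+t/2}$, Itô's formula gives $d(Mu)=\Delta(Mu)\,dt-f\,dM$. The flux is constant on $\partial G$ and equals

$$M^{-1}\big(k_{u_0}-k_f'*(M-1)\big).$$

Here $k_{u_0}$ is smooth and never zero, and $k_f$ is smooth and flat at $t=0$.

Take $f=\chi_{B_{1/2}(0)}$, and let $\tau$ be the first time at which $|M-1|$ reaches a small fixed level. The process

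$$\varphi(t)=\log\Big(1-\frac{k_f'*(M-1)}{k_{u_0}}\Big)(t\wedge\tau)$$

is adapted, starts at zero, and has bounded derivative. By Girsanov's theorem, the law of $W+\varphi$ is equivalent to Wiener measure.

On the event $\{\tau>T\}$, which has positive probability, the flux equals $k_{u_0}e^{W+\varphi-t/2}$. For $f=0$ it equals $k_{u_0}e^{W-t/2}$. The two laws are therefore not mutually singular. In this example, one path cannot decide with certainty whether a diffusion source is present.
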